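# Suppressing zero-point errors in quantum vector Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately any learning rule can store $p$ random orientation patterns as stationary states of $N$ spins-1/2 with purely pairwise couplings. Classical vector spins store a number of patterns proportional to $N$ without error. For quantum spins and $\ln^2N\le p\le N$, we prove that every rule leaves, on average, at least of order $p/\Lambda$ wrong spins per pattern. Here the stiffness $\Lambda$ is the largest coupling eigenvalue or local field, in magnitude, in units of the mean local field. An explicit rule with a minority of strongly coupled hub spins attains this bound up to a constant, for every $\Lambda$ between a large constant and $\min\{N^{1/3},(N/p)^{1/2}\}$. Its memories are metastable states with at least stretched-exponential lifetimes. The rule gives overlap $1-O(\alpha^{3/2})$ at small loading $\alpha=p/N$, and it stores $o(N^{1/3})$ patterns with many-body fidelity tending to one. For $p\le N$, no pair Hamiltonian of extensive norm can make the number of wrong spins tend to zero unless $p=o(\sqrt N\ln N)$.

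---

**Introduction:** A Hopfield network with Hebbian couplings [1] recalls its patterns imperfectly at extensive loading, because the patterns interfere. Classically this is a defect of the learning rule. The projection rule removes the errors [2], and Gardner's analysis of the space of all couplings shows how far learning can go [3].

Barney, Bhattacharjee, Galitski, Agarwal and Martin [4] recently quantized the vector Hopfield network [5] by replacing its unit vectors with Pauli vectors. For Hebbian couplings, within the replica-symmetric and static approximations, they found that quantum spins retrieve better at positive temperature and exactly as well at zero temperature. If the latter were a general feature, the error-free classical rules would carry over unchanged. However, the coupling that stores one pattern is transverse to the others and creates pairs of flipped spins in them. Can a learning rule remove these zero-point errors?

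Subsequent work has changed the neurons [6] or stored entangled dimer states [7], in both cases with Hebbian-type couplings. Gardner's program has been considered for general quantum channels [8], without a restriction to pair Hamiltonians. The conditions for a single product state to be an exact eigenstate of a spin Hamiltonian are well known [9]. We know of no bound on the accuracy with which one pair Hamiltonian can hold many nonorthogonal product states.

In this Letter we determine the optimal error, up to a constant factor, over a polynomially wide range of stiffness. We use neither replicas nor the static or spin-wave approximations. Complete proofs are in the Supplemental Material.

**Model:** As in Ref. [4], the pattern entries $\xi_i^\mu$, with $i\le N$ and $\mu\le p$, are independent and uniform on the unit sphere in $\mathbb R^3$. The patterns form the columns of a $3N\times p$ matrix $\Xi$, and $\Xi_S$ denotes the rows belonging to a set of sites $S$. We allow every Hamiltonian

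$$
H_J=-\frac12\sum_{i\ne j}\sigma_i\cdot J_{ij}\sigma_j,\qquad \frac1p\sum_\mu \xi^\mu\cdot J\xi^\mu=N. \tag{1}
$$

The $\sigma_i$ are Pauli vectors. The matrix $J$ is real and symmetric, has $3\times3$ blocks with $J_{ii}=0$, and may depend arbitrarily on the patterns. The second equation fixes the energy unit, so that the local field along the patterns has mean one. Up to normalization, Ref. [4] uses the Hebbian couplings $J^{\rm H}_{ij}=N^{-1}\sum_\mu\xi_i^\mu(\xi_j^\mu)^T$.

The *stiffness* of the network is

$$
\Lambda(J)=\max\Big\{\|J\|,\ \max_{i,\mu}|(J\xi^\mu)_i|\Big\}\ge1. \tag{2}
$$

The number of spins that disagree with pattern $\mu$ is the operator

$$
\mathcal N^\mu=\sum_i\frac{1-\xi_i^\mu\cdot\sigma_i}{2}=\frac N2(1-m^\mu), \tag{3}
$$

where $m^\mu$ is the Mattis overlap. Its null vector is the product state $|\xi^\mu\rangle$.

We call a density matrix *stationary* if $\|[H_J,\rho]\|_1\le N^{-3}$. This includes eigenstates, Gibbs states at any temperature, infinite-time averages and sufficiently long-lived metastable states. The error of the network is

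$$
\mathcal E(J)=\frac1p\sum_\mu\ \min_{\rho\ {\rm stationary}}{\rm Tr}\,\rho\,\mathcal N^\mu . \tag{4}
$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. "With high probability" refers to the patterns as $N\to\infty$.

The classical counterpart of Eq. (4) can be made zero at the lowest possible stiffness. For $p\le cN$, a small correction to the projection rule has $\Lambda=1$ and makes every pattern an exact classical ground state (Supplement, Sec. I).

**Hub rule:** Split the sites, independently of the patterns, into a set $A$ of *hubs* and a *bulk* $B$. Define

$$
H=\frac12\big|\sigma_B-\Xi_B\hat m\big|^2+\frac R2\big|\sigma_A-\Xi_A\hat m\big|^2,\qquad
\hat m=(\Xi_B^T\Xi_B)^{-1}\Xi_B^T\sigma_B,\qquad R=\frac{3|B|}{|A|}. \tag{5}
$$

The operators $\hat m$ are least-squares overlaps read from the bulk, and each spin is penalized for deviating from the resulting prediction. The first term is the projection rule. Energies built from prediction errors are also familiar from predictive coding [10]. What matters here is the weighting: *the hubs together carry three times the weight of the bulk.* There are no ancillas. The hubs store their own pattern entries, and their errors are counted.

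**Theorem 1.** *There is an absolute constant $R_0$ such that the following holds with high probability if*

$$
R_0\le R\le R_{\max}:=\min\{N^{1/3},(N/p)^{1/2}\}.
$$

*Up to an additive constant and a factor between 3 and 5, $H$ has the form (1), with $\Lambda(J)\le R$ and $\|H_J\|\le CN$.*

*For each $\mu$, let $\psi^\mu$ be a lowest-energy unit vector in the subspace where at most $K=\lfloor N/R^{5/2}\rfloor$ hubs disagree with $\xi^\mu$, and let $E^\mu$ be its energy. Then, for all $\mu$,*

$$
\langle\psi^\mu|\mathcal N^\mu|\psi^\mu\rangle\le\frac{Cp}{R},\qquad \|(H-E^\mu)\psi^\mu\|\le e^{-cN^{1/6}}. \tag{6}
$$

*Every state with exactly $K$ wrong hubs has energy at least $E^\mu+cRK$.*

Thus each $\psi^\mu$ is stationary and lies behind an energy barrier of height at least $c\sqrt N$.

**Error bounds:** The converse holds for all learning rules at once. It assumes only stationarity of the states, and no form of stability.

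**Theorem 2.** *Let $\ln^2N\le p\le N$. With high probability, every $J$ satisfying (1) obeys*

$$
\mathcal E(J)\ge \frac{c\,p}{\Lambda(J)}. \tag{7}
$$

*If $\|H_J\|\le LN$ with $L\ge1$, then also, whatever the stiffness,*

$$
\mathcal E(J)\ge\frac{c\,p^2}{L^4N\ln^2N}. \tag{8}
$$

Choosing the number of hubs so that $\Lambda/2\le R\le\Lambda$ gives the main result. For $p\ge\ln^2N$ and $2R_0\le\Lambda\le R_{\max}$, with high probability,

$$
c\,\frac p\Lambda\ \le\ \inf_{J:\ \Lambda(J)\le\Lambda}\mathcal E(J)\ \le\ C\,\frac p\Lambda. \tag{9}
$$

**Overlap and capacity:** Consider first a small fixed loading $\alpha=p/N$. By Eq. (7), the pattern-averaged overlap of any stationary states satisfies $1-m\ge c\alpha/\Lambda$. In particular, the corrected projection rule, which is perfect for classical spins, leaves an extensive number of quantum spins wrong, even at zero temperature. The hub rule with $R\asymp\alpha^{-1/2}$ achieves

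$$
1-m\le C\alpha^{3/2} \tag{10}
$$

for every pattern. No family of rules with bounded stiffness can do this as $\alpha\to0$.

Next, call storage *error-free* if $\mathcal E(J)\to0$, so that the total number of wrong spins vanishes. Taking $R\asymp N^{1/3}$ shows that the hub rule is error-free for $p=o(N^{1/3})$. In that case

$$
|\langle\xi^\mu|\psi^\mu\rangle|^2\ge1-\langle\mathcal N^\mu\rangle\to1 .
$$

By Eq. (6), a network prepared in $|\xi^\mu\rangle$ then keeps fidelity $1-o(1)$ under its own Schrödinger evolution up to times $e^{cN^{1/6}}$.

For $\ln^2N\le p=o(N^{1/3})$, an allowed stiffness with $\Lambda/p\to\infty$ is therefore necessary and sufficient for error-free storage. For $p\le N$ and $\|H_J\|=O(N)$, Eq. (8) shows that error-free storage requires $p=o(\sqrt N\ln N)$ at any stiffness. This is a polynomial separation from the linear classical capacity. We have not determined the exact exponent, which lies between $1/3$ and $1/2$.

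**Interpretation:** The factor three in Eq. (5) has a simple heuristic origin. Near one pattern, let $y$ collect the normalized bulk overlaps with all the other patterns. The first term of $H$ is then a uniform field along the retrieved pattern, plus $-|y|^2/2$. This last piece creates pairs of flipped spins, of order one pair for each stored pattern.

A hub is fast and follows the direction of the prediction made for it. It therefore pays only for the change in the *length* of that prediction. On average one of the three components of a fluctuation changes the length, so the hubs contribute

$$
\frac{R|A|}{3|B|}\,\frac{|y|^2}{2}.
$$

When $R|A|=3|B|$, this cancels the pair creation in the bulk, at leading order and for all patterns at once. What remains are hub–bulk pairs, whose number is smaller by a factor $1/R$.

Using fast spins to induce interactions is the idea behind perturbative gadgets [11]. Here the mediators are themselves part of the memory, and their quantization axes depend on which pattern is recalled. Equation (9) says that no other arrangement of pair couplings makes better use of the same stiffness, up to a constant.

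Our results concern storage. We have not shown that the memories are global ground states, and we have not analyzed dissipative recall from a corrupted cue.

---

# Supplemental Material

Sections II and III prove Theorem 1, and Secs. IV and V prove Theorem 2. We always take $N$ large. Dot products are bilinear. We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $|J_{ij}|$ for the Frobenius norm of a block.

## I. PRELIMINARY ESTIMATES

*Spin flips.* Fix a pattern $\xi=\xi^\mu$. Complete each $\xi_i$ to a right-handed orthonormal frame $(u_i,v_i,\xi_i)$, and set

$$
e_i=u_i+{\rm i}v_i,\qquad a_i=\tfrac12e_i\cdot\sigma_i,\qquad n_i=a_i^\dagger a_i .
$$

Then $a_i|\xi\rangle=0$, $[a_i,a_j^\dagger]=\delta_{ij}(1-2n_i)$ and $\mathcal N=\sum_in_i$. The deviation from the pattern is

$$
s_i:=\sigma_i-\xi_i=e_ia_i^\dagger+\bar e_ia_i-2\xi_in_i . \tag{S1}
$$

Superscripts $+,-,0$ denote these three parts, in $s$ or in any linear function of $s$.

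For a list of operators $O=(O_k)$, write $\|O\psi\|^2=\sum_k\|O_k\psi\|^2$. For every complex matrix $M$ and unit vector $\psi$,

$$
\|Ma\psi\|^2,\ \|Mn\psi\|^2\le\|M\|^2\langle\mathcal N\rangle,\qquad
\|Ma^\dagger\psi\|^2\le\|M\|_F^2+\|M\|^2\langle\mathcal N\rangle. \tag{S2}
$$

The first two bounds follow from $\|a\psi\|^2=\|n\psi\|^2=\langle\mathcal N\rangle$. The third follows from the first by commuting $a$ past $a^\dagger$ and using $1-2n_i\le1$. If $M$ involves only some of the sites, then $\mathcal N$ may be restricted to those sites.

*Random patterns.* A $k\times p$ matrix with independent centered entries bounded by one has norm at most $C(\sqrt k+\sqrt p+t)$, except with probability $2e^{-t^2}$ [12, Thm. 4.4.5]. Apply this to each Cartesian component with $t^2=3k\ln(eN/k)$, and take a union bound over sets of $k$ sites. With high probability,

$$
\|\Xi_S\|^2\le C\big[p+|S|\ln(eN/|S|)\big]\quad\text{for all nonempty }S. \tag{S3}
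$$

Now fix a set $S$ and Hermitian $3\times3$ matrices $Q_i$ with $\|Q_i\|\le1$ and a common trace $q$. If $\sqrt{p/|S|}\le\delta\le1$, then

$$
\Big\|\frac1{|S|}\sum_{i\in S}\Xi_i^TQ_i\Xi_i-\frac q3I\Big\|\le C\delta \tag{S4}
$$

except with probability $2e^{-\delta^2|S|}$. Indeed, for a fixed unit vector $x\in\mathbb C^p$, the variables $x^\dagger\Xi_i^TQ_i\Xi_ix$ are independent and uniformly subexponential, with mean $q/3$. Bernstein's inequality [12] and a $1/4$-net of at most $9^{2p}$ points give (S4).

*The classical rule.* Let $p\le cN$, let $\Pi$ project onto the span of the patterns, and put $\Pi^\perp=I-\Pi$. By (S4), $\Xi^T\Xi\ge N/2$, so $\|\Pi_{ii}\|\le2p/N$.

On symmetric block-diagonal matrices $M$, the map that returns the block-diagonal part of $\Pi^\perp M\Pi^\perp$ is therefore within $6p/N$ of the identity. Hence some $M$ with $\|M\|\le4p/N$ makes the diagonal blocks of

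$$
J=\Pi-\Pi^\perp M\Pi^\perp
$$

vanish. This $J$ satisfies $J\xi^\mu=\xi^\mu$ and $\|J\|=1$. So $\Lambda=1$, and every pattern minimizes the classical energy.

## II. THE HUB HAMILTONIAN NEAR A PATTERN

Assume $R_0\le R\le R_{\max}$. The constants below do not depend on $R_0$, which we take large enough. We will use

$$
|A|\ge N/R,\qquad p\le N/R^2,\qquad K\ge\tfrac12N^{1/6},\qquad p\le2\sqrt R\,K. \tag{S5}
$$

Put $U=\Xi_B(\Xi_B^T\Xi_B)^{-1/2}$ and $W=\Xi_A(\Xi_B^T\Xi_B)^{-1/2}$, so that $U^TU=I$.

We apply (S4) with $\delta=R^{-1/2}$. Each application fails with probability at most $2e^{-N^{1/3}}$, which permits a union bound over the patterns. Both $\Xi_A^T\Xi_A/|A|$ and $G:=\Xi_B^T\Xi_B/|B|$ equal $I+O(R^{-1/2})$ in operator norm. Together with (S3) and (S5), this gives

$$
\|W\|^2\le C/R,\qquad \|W_S\|^2\le C/R^2\quad\text{for all }S\subset A\text{ with }|S|\le K. \tag{S6}
$$

*Normalization.* Write $H=\frac12\sigma\cdot(\Delta-\tilde J)\sigma$, where $\Delta$ is diagonal and equals $R$ on $A$ and $1$ on $B$. Then

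$$
\tilde J_{AA}=0,\qquad \tilde J_{AB}=RWU^T,\qquad \tilde J_{BB}=U(I-RW^TW)U^T .
$$

Both squares in Eq. (5) vanish on the classical patterns, so $\tilde J\xi^\mu=\Delta\xi^\mu$. Also $\|\tilde J\|\le C\sqrt R$ and $\|\tilde J_{ii}\|\le Cp/N$.

A real symmetric quadratic form in a single Pauli vector is a constant. We may therefore delete the diagonal blocks of $\tilde J$. The remaining matrix $J'$ satisfies $\xi^\mu\cdot J'\xi^\mu=4|B|+O(p)$. Dividing it by a number in $[3,5]$ gives a normalized $J$ with $\Lambda(J)\le R$.

Equations (5) and (S6) give $0\le H\le CN$. Since $H_{J'}$ is the traceless part of $H$, we get $\|H_J\|\le CN$.

*Completing the square.* Fix $\mu$, and let $\mathcal N_A$ and $\mathcal N_B$ count the wrong spins in $A$ and $B$. Put $y=U^Ts_B$. Since $(\Delta-\tilde J)\xi=0$ and $|s_i|^2=2+4n_i$,

$$
H={\rm const}+2\mathcal N_B+2R\mathcal N_A-R\,s_A\cdot Wy+\tfrac12y\cdot(RW^TW-I)y. \tag{S7}
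$$

For $i\in A$, define

$$
\phi_i=e_i\cdot(Wy)_i,\qquad \tilde a_i=a_i-\tfrac12\phi_i,\qquad Q_i=I-\bar e_ie_i^T .
$$

Let $Q$ be block diagonal with blocks $Q_i$, and set

$$
\mathcal C=R\sum_{i\in A}\tilde a_i^\dagger\tilde a_i,\qquad Z=RW^TQW-I,\qquad z=W^T(\xi_in_i)_{i\in A}.
$$

Substituting (S1) for the hubs in (S7) gives the exact identity

$$
H={\rm const}+2\mathcal N_B+2\mathcal C+\tfrac12y\cdot Zy+2R\,z\cdot y . \tag{S8}
$$

By (S2), for any unit vector $\psi$,

$$
\|y^-\psi\|^2+\|y^0\psi\|^2\le C\langle\mathcal N_B\rangle,\qquad \|y^+\psi\|^2\le C\langle p+\mathcal N_B\rangle. \tag{S9}
$$

Using (S6), and then $a_i=\tilde a_i+\phi_i/2$, we obtain

$$
R\sum_{i\in A}\phi_i^\dagger\phi_i\le C(p+\mathcal N_B),\qquad R\mathcal N_A\le2\mathcal C+C(p+\mathcal N_B). \tag{S10}
$$

*The cancellation.* Each $Q_i$ depends only on $\xi_i^\mu$, is Hermitian with norm one and trace one, and satisfies $Q_i\xi_i=\xi_i$.

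Condition on $\xi^\mu$ and apply (S4) to the other $p-1$ columns. On these columns, $\Xi_A^TQ\Xi_A/|A|$ equals $I/3+O(R^{-1/2})$. Its $\mu$th row and column coincide with those of $\Xi_A^T\Xi_A/|A|$. Because $R/|B|=3/|A|$,

$$
Z=G^{-1/2}\,\frac{3\,\Xi_A^TQ\Xi_A}{|A|}\,G^{-1/2}-I=2tt^T+Z',\qquad\|Z'\|\le CR^{-1/2}. \tag{S11}
$$

Here $t=U^T\xi_B/\sqrt{|B|}$ is the $\mu$th column of $G^{1/2}$, and $Z'$ is Hermitian.

Since $t\cdot y=-2\mathcal N_B/\sqrt{|B|}$, the rank-one part contributes $4\mathcal N_B^2/|B|$ to $H$. This lies between $0$ and $4\mathcal N_B$.

For the remainder, write $\langle y\cdot Z'y\rangle=\langle y\psi,Z'y\psi\rangle$. The term containing $y^+\psi$ twice has the form $\sum_{j,k\in B}\Gamma_{jk}\langle a_ja_k^\dagger\rangle$, with $\Gamma$ Hermitian and $\|\Gamma\|\le2\|Z'\|$. By the commutation relation, it equals ${\rm tr}\,\Gamma+O(\|Z'\|\langle\mathcal N_B\rangle)$. Every other term contains $y^-\psi$ or $y^0\psi$. Thus (S9) gives

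$$
|\langle y\cdot Z'y\rangle-{\rm tr}\,\Gamma|\le CR^{-1/2}\sqrt{\langle\mathcal N_B\rangle\langle p+\mathcal N_B\rangle}. \tag{S12}
$$

*The cubic term.* Let $\mathcal V$ be the subspace $\mathcal N_A\le K$. When the set of wrong hubs is $S$, we have $|z|^2\le\|W_S\|^2|S|$. Hence $\|z\psi\|^2\le C\langle\mathcal N_A\rangle/R^2$ for $\psi\in\mathcal V$.

The components of $z$ are Hermitian and commute with bulk operators, and $y^+=(y^-)^\dagger$. For $\psi\in\mathcal V$ it follows that

$$
R\,|\langle z\cdot y\rangle|\le R\|z\psi\|\big(2\|y^-\psi\|+\|y^0\psi\|\big)\le C\sqrt{\langle\mathcal N_A\rangle\langle\mathcal N_B\rangle}. \tag{S13}
$$

By the arithmetic–geometric mean inequality and (S10), the errors (S12) and (S13) contribute at most

$$
\tfrac12\langle\mathcal N_B\rangle+\frac CR\langle p+\mathcal N_B+\mathcal C\rangle
$$

to (S8). So there is a number $E_*$ such that, as quadratic forms on $\mathcal V$,

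$$
\mathcal N_B+\mathcal C-\frac{Cp}R\ \le\ H-E_*\ \le\ 7\mathcal N_B+3\mathcal C+\frac{Cp}R. \tag{S14}
$$

## III. THE RETRIEVAL STATE

*A trial state.* Define

$$
X=\frac12\sum_{i\in A}a_i^\dagger\phi_i^+,\qquad \chi_k=\frac{X^k}{k!}|\xi\rangle,\qquad \chi=\sum_{k=0}^K\chi_k\in\mathcal V .
$$

The vector $\chi_k$ has exactly $k$ wrong hubs and $k$ wrong bulk spins. Creation operators commute and $(a_i^\dagger)^2=0$, so

$$
a_i\chi_k=\tfrac12(1-n_i)\phi_i^+\chi_{k-1}\qquad(i\in A). \tag{S15}
$$

Sum the squared norms over $i$, and use (S6) and (S9):

$$
k\|\chi_k\|^2\le\frac CR(p+k-1)\|\chi_{k-1}\|^2 . \tag{S16}
$$

Summing over $k\le K$ shows that $\langle\mathcal N_B\rangle\le Cp/R$ in the normalized state $\chi$. For $k\ge K/2$, Eqs. (S5) and (S16) give $\|\chi_k\|^2\le e^{-2}\|\chi_{k-1}\|^2$. Hence $\|\chi_K\|^2\le e^{-K}\|\chi\|^2$.

Equation (S15) also gives

$$
-2\tilde a_i\chi=n_i\phi_i^+\chi+(\phi_i^-+\phi_i^0)\chi+(1-n_i)\phi_i^+\chi_K .
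$$

We bound $R\sum_i\|\cdot\|^2/\|\chi\|^2$ for each of the three terms.

- For the first, decompose $\chi$ according to the set $S$ of wrong hubs and use $\|W_S\|^2\le C/R^2$. The bound is $C\langle p+\mathcal N_B\rangle/R$.
- For the second, (S6) and (S9) give $C\langle\mathcal N_B\rangle$.
- For the third, they give $C(p+K)e^{-K}$.

Each is at most $Cp/R$, so $\langle\mathcal C\rangle\le Cp/R$ in the trial state. By (S14), the lowest energy $E$ in $\mathcal V$ satisfies $E\le E_*+Cp/R$.

*Errors and barrier.* The lower bound in (S14), followed by (S10), now gives on $\mathcal V$

$$
H-E\ \ge\ \mathcal N_B+\mathcal C-\frac{Cp}R\ \ge\ c(\mathcal N_B+R\mathcal N_A)-Cp . \tag{S17}
$$

In a minimizer $\psi$, the first inequality gives $\langle\mathcal N_B+\mathcal C\rangle\le Cp/R$. Equation (S10) then gives $\langle\mathcal N_A\rangle\le Cp/R$. This is the first bound in Eq. (6).

The second inequality gives the barrier, since $RK\ge p\sqrt R/2$.

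*Lifetime.* We use an exponential weight in the manner of Agmon [13]. The only part of (S7) that changes $\mathcal N_A$ is $H_++H_+^\dagger$, where $H_+=-R\sum_{i\in A}a_i^\dagger\phi_i$ raises it by one. By (S10),

$$
\pm(H_++H_+^\dagger)\le R\mathcal N_A+C(p+\mathcal N_B).
$$

Let $\psi_\theta=e^{\theta\mathcal N_A}\psi$. Since $\psi$ minimizes the energy in $\mathcal V$, the vector $(H-E)\psi$ is orthogonal to $\mathcal V$, and in particular to $e^{2\theta\mathcal N_A}\psi$. The real part of this relation reads

$$
\langle\psi_\theta,(H-E)\psi_\theta\rangle=(1-\cosh\theta)\,\langle\psi_\theta,(H_++H_+^\dagger)\psi_\theta\rangle .
$$

For a small absolute constant $\theta>0$, Eq. (S17) therefore implies

$$
\langle\psi_\theta,(\mathcal N_A-k_0)\psi_\theta\rangle\le0,\qquad k_0=Cp/R\le K/2 .
$$

Let $\psi^{(K)}$ be the component of $\psi$ with $\mathcal N_A=K$. Separating the sectors above and below $k_0$ gives

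$$
\tfrac K2\,e^{2\theta K}\|\psi^{(K)}\|^2\le k_0e^{2\theta k_0},
$$

so $\|\psi^{(K)}\|^2\le e^{-\theta K}$.

Finally, $(H-E)\psi=H_+\psi^{(K)}$. Its norm is at most $CNe^{-\theta K/2}\le e^{-cN^{1/6}}$. This proves Theorem 1. ∎

## IV. STATIONARITY AND A SUM RULE

From now on $\ln^2N\le p\le N$, and $J$ is any matrix satisfying (1). For pattern $\mu$, define the pair amplitudes, local fields and row norms

$$
P_{ij}^\mu=e_i^\mu\cdot J_{ij}e_j^\mu,\qquad b^\mu=J\xi^\mu,\qquad r_i^2=\sum_j|J_{ij}|^2 .
$$

We first show that a stationary state with few errors constrains $P^\mu$. Commutator identities are used in a similar way, as linear constraints on couplings, in Hamiltonian learning [14].

*A stationarity inequality.* Fix $\mu$. Let $\psi$ purify a stationary state with $\langle\mathcal N\rangle=\mathcal E_\mu$. The Pauli algebra gives

$$
\ell_i:=[a_i,\sigma_i]=e_i-2(e_in_i+\xi_ia_i),\qquad D_i:=[H_J,a_i]=\ell_i\cdot(J\sigma)_i .
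$$

For $i\ne j$ it also gives

$$
[H_J,a_ia_j]=D_ia_j+D_ja_i+\ell_i\cdot J_{ij}\ell_j . \tag{S18}
$$

By stationarity, the left side of (S18) and each $D_i$ have expectations of modulus at most $N^{-3}$. Since $\|(\ell_i-e_i)\psi\|^2\le C\langle n_i\rangle$,

$$
|\langle\ell_i\cdot J_{ij}\ell_j\rangle-P_{ij}|\le C|J_{ij}|\big(\langle n_i\rangle^{1/2}+\langle n_j\rangle^{1/2}\big).
$$

Choose any numbers $d_i$, and put $\Phi_i=(D_i-d_i)^\dagger\psi$. Then

$$
\langle D_ia_j\rangle=\big\langle\Phi_i,(a_j-\langle a_j\rangle)\psi\big\rangle+\langle D_i\rangle\langle a_j\rangle,\qquad
\sum_j\|(a_j-\langle a_j\rangle)\psi\|^2\le\mathcal E_\mu .
$$

Let $T$ be a complex symmetric $N\times N$ matrix with zero diagonal and row norms $\tau_i$. Multiply (S18) by $T_{ij}$, sum, and apply Cauchy–Schwarz:

$$
\Big|\sum_{ij}T_{ij}P_{ij}\Big|\le C\sqrt{\mathcal E_\mu}\,\Big[\|\bar T\Phi\|+\Big(\sum_i\tau_i^2r_i^2\Big)^{1/2}\Big]+\frac{3\|T\|_F}{N^2}. \tag{S19}
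$$

*The sum rule.* Regard $3\times3$ matrices as vectors in $\mathbb C^9$. For $i\ne j$, let

$$
g_{ij}^\mu=e_i^\mu\otimes e_j^\mu,\qquad \mathcal F_{ij}=\frac9{4p}\sum_\mu g_{ij}^\mu(g_{ij}^\mu)^\dagger .
$$

The matrix $e_ie_i^\dagger$ depends only on $\xi_i$ and has mean $\frac23I$. So $\mathcal F_{ij}$ has mean $I$. By Hoeffding's inequality, with high probability, all pairs satisfy

$$
\|\mathcal F_{ij}-I\|\le C\sqrt{\frac{\ln N}{p}}\le\frac12,\qquad |J^{\rm H}_{ij}|\le \frac{C\sqrt{p\ln N}}{N}. \tag{S20}
$$

One consequence is

$$
\frac1p\sum_\mu\|P^\mu\|_F^2\ge\frac29\|J\|_F^2 . \tag{S21}
$$

Define symmetric test matrices by $T_{ii}^\mu=0$ and

$$
T_{ij}^\mu=\tfrac94(g_{ij}^\mu)^\dagger\mathcal F_{ij}^{-1}J^{\rm H}_{ij}.
$$

By construction, $p^{-1}\sum_\mu T_{ij}^\mu g_{ij}^\mu=J^{\rm H}_{ij}$. Pairing this with $J_{ij}$ and using the normalization (1) gives the exact sum rule

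$$
\frac1p\sum_\mu T_{ij}^\mu P_{ij}^\mu={\rm tr}(J_{ij}^TJ^{\rm H}_{ij}),\qquad \sum_{i\ne j}{\rm tr}(J_{ij}^TJ^{\rm H}_{ij})=p. \tag{S22}
$$

Couplings that lower the energy of the patterns must therefore also create pairs.

*Size of the test matrices.* For a list $x=(x_i)$ of Hilbert-space vectors, write $\|x\|_1=\sum_i\|x_i\|$ and $\|x\|_2^2=\sum_i\|x_i\|^2$. We claim that, with high probability, for all $\mu$ and all $x$,

$$
\|T^\mu\|\le C,\qquad \|\bar T^\mu x\|\le C\sqrt{\frac pN}\,\|x\|_2+\frac{C\ln N}{\sqrt N}\|x\|_1,\qquad (\tau_i^\mu)^2\le\frac{Cp}N. \tag{S23}
$$

To prove this, put $Y_{i\nu}=\bar e_i^\mu\cdot\xi_i^\nu$. Then $T^\mu$ is the sum of three matrices:

- the matrix $\frac9{4N}YY^T$;
- a diagonal matrix with entries $O(p/N)$;
- an off-diagonal matrix with entries bounded by $t_{ij}=C\|\mathcal F_{ij}-I\|\,|J^{\rm H}_{ij}|$.

We check the first two bounds in (S23) for each. They are immediate for the diagonal matrix.

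For the first matrix, (S3) gives $\|Y\|\le C\sqrt N$. It also gives $\|Y_S\|\le C\sqrt p$ whenever $|S|\le k:=\lfloor p/\ln N\rfloor$. Sort the $x_i$ by decreasing norm and cut them into blocks of size $k$. Each block after the first has 2-norm at most $k^{-1/2}$ times the 1-norm of the preceding block. Hence

$$
\|Y^\dagger x\|\le C\sqrt p\,\big(\|x\|_2+k^{-1/2}\|x\|_1\big),
$$

which suffices.

For the third matrix, (S20) gives $t_{ij}\le C\ln N/N$. Its columns thus have norm at most $C\ln N/\sqrt N$, which gives the second bound. Next, the variables $Nt_{ij}$ do not depend on $\mu$, have uniformly bounded fourth moments, and are independent for disjoint pairs. So $\sum_{i\ne j}t_{ij}^2$ has mean at most $C$ and variance at most $C/N$. Chebyshev's inequality bounds the Frobenius norm by $C$, which gives the first bound.

The last bound in (S23) follows from the second by taking $x$ supported on one site, since $p\ge\ln^2N$.

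None of the probabilistic events in this section depends on $J$.

## V. LOWER BOUNDS FOR ALL LEARNING RULES

For each $\mu$, take a minimizing state in Eq. (4). Then $\mathcal E=\mathcal E(J)$ is the mean of the $\mathcal E_\mu$.

*Proof of Eq. (7).* Write $\Lambda=\Lambda(J)$ and $F=\|J\|_F\ge1$. Choose $d_i=e_i\cdot b_i$, so that

$$
D_i-d_i=-2(e_i\cdot b_i)n_i-2(\xi_i\cdot b_i)a_i+\ell_i\cdot(Js)_i .
$$

Apply (S2) to the adjoints of the first two terms, using $|b_i|\le\Lambda$. In the third term, $\ell_i$ is bounded and commutes with $(Js)_i$, and (S2) gives $\|Js\psi\|^2\le C(F^2+\Lambda^2\mathcal E_\mu)$. Therefore

$$
\|\bar T\Phi\|^2\le C\sum_i\tau_i^2|b_i|^2+C\|T\|^2(F^2+\Lambda^2\mathcal E_\mu).
$$

Since $\tau_i\le\|T\|$, Eq. (S19) becomes

$$
\Big|\sum_{ij}T_{ij}P^\mu_{ij}\Big|\le C\sqrt{\mathcal E_\mu}\Big[\Big(\sum_i\tau_i^2|b_i^\mu|^2\Big)^{1/2}+\|T\|F\Big]+C\|T\|\Lambda\mathcal E_\mu+\frac{3\|T\|_F}{N^2}. \tag{S24}
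$$

We use this twice, each time averaging over $\mu$ with Cauchy–Schwarz.

First take $T=\bar P^\mu$, for which $\|T\|\le2\Lambda$ and $\|T\|_F\le2F$. By (S21),

$$
\tfrac29F^2\le C\Lambda F\sqrt{\mathcal E}+C\Lambda^2\mathcal E+6F/N^2 .
$$

It follows that $F\le C\Lambda\sqrt{\mathcal E}$.

Next take $T=T^\mu$. By (S3),

$$
\frac1p\sum_\mu|b^\mu|^2=\frac{\|J\Xi\|_F^2}{p}\le\frac{CNF^2}{p}.
$$

Equations (S22)–(S24) then give

$$
p\le CF\sqrt{\mathcal E}+C\Lambda\mathcal E+o(1)\le C\Lambda\mathcal E+o(1).
$$

This proves Eq. (7).

*Proof of Eq. (8).* Suppose $\|H_J\|\le LN$. Evaluating $H_J$ in mixed product states shows that $|x\cdot Jx|\le2LN$ whenever all $|x_i|\le1$. By polarization, $|x\cdot Jx'|\le12LN$ for all $x,x'\in[-1,1]^{3N}$.

We use Grothendieck's theorem in factorization form [15]. If a real bilinear form is bounded by $M$ on a product of two cubes $[-1,1]^k$, then there are probability vectors $\pi,\pi'$ such that the form is bounded everywhere by

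$$
CM\Big(\sum_l\pi_lx_l^2\Big)^{1/2}\Big(\sum_l\pi_l'x_l'^2\Big)^{1/2}.
$$

Collecting these weights site by site, we obtain numbers $w_i>0$ with

$$
\sum_iw_i\le CLN,\qquad\|w^{-1/2}Jw^{-1/2}\|\le1,
$$

where $w$ is the corresponding diagonal matrix. For any unit vector $\psi$, it follows that

$$
\sum_i\frac{\|(J\sigma)_i\psi\|^2}{w_i}\le CLN,\qquad\sum_i\frac{r_i^2}{w_i}\le CLN,\qquad\sum_j|J_{ij}|\le C\sqrt{w_iLN}. \tag{S25}
$$

We discard the most strongly coupled sites. Let

$$
S=\{i:w_i>w_*\},\qquad w_*=C_1L^3N\ln N/p ,
$$

so that $|S|\le Cp/(C_1L^2\ln N)$. Set the rows and columns of each $T^\mu$ indexed by $S$ to zero. By (S20) and (S25), this changes the total in the sum rule (S22) by at most

$$
\frac{C\sqrt{p\ln N}}N\sum_{i\in S}\sqrt{w_iLN}\ \le\ CL\sqrt{p|S|\ln N}\ \le\ \frac p2 ,
$$

provided the absolute constant $C_1$ is large enough.

Now apply (S19) to the truncated test matrices, with $d_i=0$. Then $\|\Phi_i\|\le C\|(J\sigma)_i\psi\|$, and (S25) gives

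$$
\sum_i\|\Phi_i\|\le CLN,\qquad\sum_{i\notin S}\big(\|\Phi_i\|^2+r_i^2\big)\le Cw_*LN\le\frac{CL^4N^2\ln N}p .
$$

By (S23), the bracket in (S19) is therefore at most

$$
C\big(L^2\sqrt{N\ln N}+L\sqrt N\ln N\big)\le CL^2\sqrt N\ln N .
$$

Averaging over $\mu$ yields

$$
\frac p2\le CL^2\sqrt{N\mathcal E}\,\ln N+o(1).
$$

This proves Eq. (8) and completes the proof of Theorem 2. ∎
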